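\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
The Communication Cost of Globally Optimal Policy Consensus\\
in Distributed off-Policy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much agents with private reward functions must communicate in order to act according to a globally near-optimal policy. We place no restriction on the size of the state space and use no function approximation. The agents share a model of the system and a behavioral policy under which importance weights have second moment at most $C$. Let $H$ be the effective horizon. For small fixed accuracy and $4\le C\le H$, we show that the worst-case number of bits per decision is $\exp(\widetilde\Theta(\sqrt{CH}))$. The upper bound is attained by an accelerated actor critic method with a consensus step on the actor, and improves on the $\exp(\widetilde O(H))$ cost of sparse sampling. The lower bound holds for every protocol, already with two agents and two actions, and it also applies to the information that the agents reveal about their tasks. Thus, constant coverage replaces the horizon by its square root in the exponent, and no algorithm can do substantially better.
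\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Off-policy reinforcement learning (RL) searches for a good policy while the system is driven by a fixed behavioral policy \cite{degris,silver}. Its guarantees usually rest on two kinds of hypotheses. Coverage hypotheses require the behavioral policy to visit the states and actions that other policies visit \cite{munos,xie}. Representation hypotheses require the relevant policies or value functions to belong to a small known class. Coverage can be influenced by the design of the experiment. Representation depends on the task, and is especially hard to justify when the task is a sum of reward functions that no single agent knows.

Distributed RL addresses this last situation. The methods in \cite{kzhang,suttle} run consensus on the critics, and the method in \cite{chen} averages noisy local rewards. Zhang and Zavlanos \cite{zz} proposed to keep the critics local and to run consensus on the policy. Their aim was to reach the global optimal policy from off-policy data, with no central node and no disclosure of the local tasks. Their analysis, however, concerns the zeros of an approximate gradient within a parametric class, and such points can be suboptimal \cite{graves}. Global guarantees such as those in \cite{yang} either use messages that grow with the state space or hold up to a function approximation error. It is therefore natural to ask what the goal of \cite{zz} costs when only coverage is assumed.

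In this paper, we answer this question up to logarithmic factors in the exponent. Let $\gamma$ be the discount factor, let $H=1/(1-\gamma)$, and let $C$ bound the second moment of the importance weights. For small fixed accuracy and $4\le C\le H$, the least number $\mathsf B$ of bits per decision satisfies
\begin{equation*}
\frac{\sqrt{CH}}{\log H}\ \lesssim\ \log \mathsf B\ \lesssim\ \sqrt{CH}\,\log H .
\end{equation*}
The upper bound holds on continuous state and action spaces, and only the policy with which we compete needs to be covered. The lower bound holds even if all policies are covered.

The closest earlier result is the sparse sampling algorithm of \cite{kmn}. With boundedly many actions, it chooses a near-optimal action from $\exp(\widetilde O(H))$ reward values, whatever the number of states. To our knowledge, no bound that is independent of the state space and subexponential in $H$ was known under coverage alone. The lower bound in \cite{kmn} hides a reward in a tree that no behavioral policy covers well. The lower bounds under coverage in \cite{foster,li} hide the transition kernel, so they do not apply to agents that share a model.

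Our proofs build on several known ideas. The algorithm optimizes over importance weights, as in \cite{nachum}, and measures the critic in a Dirichlet norm, as in \cite{ollivier}. Combining a Laplacian projection with acceleration goes back to work on maximum flow \cite{lrs}. We use the accelerated stochastic scheme of \cite{lan} and evaluate its iterates locally, as in \cite{kmn,parnas}. The new step is Lemma~\ref{lem:round}, which shows that a penalty of order $H$ in this geometry is enough to recover a good policy. The hard instance combines secret sharing on a tree \cite{mossel,koehler}, a soundness argument of the kind used in interactive proofs \cite{lfkn}, and the pattern matrix method \cite{sherstov,leezhang}. The new step there is to realize these in a decision process whose coverage is small enough to match the algorithm.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:pf} defines the communication problem and gives the algorithm, which is analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} proves the lower bound and the main theorem, and Section~\ref{sec:concl} discusses what remains open.

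\section{Preliminaries}
\label{sec:prelim}

\subsection{The Reinforcement Learning Problem}

A team of $N$ agents controls a system with state space $\mathcal S$, joint action space $\mathcal A$ and transition kernel $P$. Both spaces are standard Borel. Agent $i$ has a measurable reward $r_i:\mathcal S\times\mathcal A\to[0,1]$, and the team reward is $r=\frac1N\sum_i r_i$. We fix $\gamma\in(0,1)$, a behavioral policy $\beta(da|s)$, and a stationary distribution $\rho$ of the state under $\beta$.

Policies may be randomized and may depend on the history. The occupancy measure of a policy $\pi$ is
\begin{equation*}
d^\pi(\cdot)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi[(s_t,a_t)\in\cdot\,],\qquad s_0\sim\rho .
\end{equation*}
Writing $V^\pi(s)\in[0,H]$ for the expected discounted team reward from $s$, we maximize
\begin{equation}
\label{eq:J}
J(\pi)=(1-\gamma)\,\E_{s\sim\rho}[V^\pi(s)]=\int r\,\mathrm d d^\pi\in[0,1].
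\end{equation}
Up to normalization, this is the off-policy objective of \cite{degris,zz}. We let $J^*$ be its supremum over all policies.

Let $(s,a,s')$ be a stationary transition, so that $s\sim\rho$, $a\sim\beta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. In Sections~\ref{sec:prelim}--\ref{sec:conv}, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the inner product and norm of the $L^2$ space of this triple. Let $x^\pi(s,a)$ be the density of $d^\pi$ with respect to the law $\rho\beta$ of $(s,a)$. The \emph{coverage} of $\pi$ is
\begin{equation*}
C(\pi)=\|x^\pi\|^2\ge1,
\end{equation*}
with $C(\pi)=\infty$ if there is no density. This is the second-moment concentrability coefficient; see \cite{xie}.

\subsection{Actor Critic Method}

An \emph{actor} is a bounded measurable function $x(s,a)>0$. It defines the stationary policy
\begin{equation}
\label{eq:pix}
\pi_x(da|s)=\frac{x(s,a)\,\beta(da|s)}{\int x(s,b)\,\beta(db|s)} .
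\end{equation}
A \emph{critic} is a function $v\in L^2(\rho)$, and its temporal difference is
\begin{equation*}
(Dv)(s,a,s')=v(s)-\gamma v(s').
\end{equation*}
Let $C(\pi)<\infty$. For bounded $v$, telescoping along a trajectory gives $\ip{x^\pi}{Dv}=(1-\gamma)\int v\,d\rho=\ip{1}{Dv}$. By continuity,
\begin{equation}
\label{eq:flow}
\ip{x^\pi-1}{Dv}=0\quad\text{for all }v\in L^2(\rho).
\end{equation}
Moreover, $J(\pi)=\ip{x^\pi}{r}$. These are the constraints and the objective of the usual linear program \cite{puterman,nachum}, in which the critic is the Lagrange multiplier.

\section{Problem formulation}
\label{sec:pf}

As in \cite{kzhang,zz}, every agent observes the global state and action. Data about the dynamics are then common to all agents and cost no communication. To isolate the cost that is due to the private tasks, we assume that these data have already been collected.

\begin{assumption}
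\label{as:model}
(Common Model) All agents know the model $(\mathcal S,\mathcal A,P,\beta,\rho,\gamma)$ and have a common source of randomness. The function $r_i$ is known only to agent $i$. Local computation is free.
\end{assumption}

If all messages had to be sent before execution, their length would have to grow with $|\mathcal S|$. This is already so when one agent acts and another alone knows the better action at each state. We therefore also allow messages during execution. A \emph{protocol of cost $B$} exchanges at most $B$ bits in a preliminary phase, and at most $B$ bits after each state is observed and before the action is taken. The agents may remember everything. A protocol is \emph{$\epsilon$-optimal} if, for all rewards $r_1,\dots,r_N$, the policy that it induces has expected objective at least $J^*-\epsilon$.

We denote by $\mathsf B(C,H,\epsilon)$ the least $B$ such that every two-agent model with horizon $H$ and $\sup_\pi C(\pi)\le C$ has an $\epsilon$-optimal protocol of cost $B$.

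To design a protocol, we penalize violations of \eqref{eq:flow}. Since $s$ and $s'$ both have law $\rho$, the adjoint of $D$ is
\begin{equation*}
(D^*g)(w)=\E[g\,|\,s=w]-\gamma\,\E[g\,|\,s'=w].
\end{equation*}
Let $W$ be the kernel that takes one step of the behavioral chain, forward or backward in time with probability $1/2$ each. Then $D^*D=(1+\gamma^2)I-2\gamma W$. With $\kappa=2\gamma/(1+\gamma^2)<1$, we obtain
\begin{equation}
\label{eq:green}
(D^*D)^{-1}=H^2G,\qquad G=(1-\kappa)\sum_{n\ge0}\kappa^nW^n .
\end{equation}
Here $G$ is a Markov kernel that preserves $\rho$. The operator $\Pi=D(D^*D)^{-1}D^*$ is the orthogonal projection onto the range of $D$, and \eqref{eq:flow} says that $\Pi(x^\pi-1)=0$.

Given $\epsilon\in(0,1/2]$ and $C\ge1$, set
\begin{equation}
\label{eq:par}
\begin{aligned}
\alpha&=\epsilon/5, & \lambda&=6H/\alpha^2,\\
K&=\lceil 7\sqrt{CH/\alpha^3}\,\rceil, & M&=\lceil 32H^4K^5\rceil .
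\end{aligned}
\end{equation}
We maximize the concave function
\begin{equation}
\label{eq:F}
F(x)=\ip{x}{r}-\tfrac{\lambda}{2}\|\Pi(x-1)\|^2
\end{equation}
over functions $x(s,a)\ge\alpha$. Its gradient is $\lambda$-Lipschitz and has the form of an advantage function,
\begin{equation}
\label{eq:grad}
\begin{split}
\nabla F(y)(s,a)&=r(s,a)-\E[Dv_y\,|\,s,a],\\
v_y&=\lambda H^2\,GD^*(y-1).
\end{split}
\end{equation}

The critic term can be sampled. Given a state $\sigma$, draw $w\sim G(\cdot|\sigma)$. Next draw a pair $p^+$ from the law of $(s,a)$ given $s=w$, and a pair $p^-$ from the law of $(s,a)$ given $s'=w$. Then
\begin{equation*}
\hat v_y(\sigma)=\lambda H^2\big[y(p^+)-\gamma y(p^-)-(1-\gamma)\big]
\end{equation*}
has mean $v_y(\sigma)$. Given $(s,a)$, draw $s'\sim P(\cdot|s,a)$ and form
\begin{equation}
\label{eq:draw}
\hat v_y(s)-\gamma\hat v_y(s').
\end{equation}
This is an unbiased estimate of $\E[Dv_y|s,a]$ that reads $y$ at four pairs. On standard Borel spaces, the four pairs can be generated as a measurable function of $(s,a)$ and one uniform seed. Each iteration uses $M$ fresh common seeds, the same for all $(s,a)$.

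The method is given in Algorithm~\ref{alg:main}. Once the seeds are fixed, its lines define functions on $\mathcal S\times\mathcal A$. These functions are never stored or transmitted. The agents compute their values recursively, only at the pairs where they are needed.

\begin{algorithm}[t]
\caption{Accelerated Actor Critic with actor consensus}
\label{alg:main}
\begin{algorithmic}[1]
\Require The parameters \eqref{eq:par} and $x_0=z_0=1$. Each agent rounds $r_i$ down to a multiple of $\alpha$.
\For{$k=0,\dots,K-1$}
\State Set $\tau_k=2/(k+2)$, $\eta_k=(k+1)/(4\lambda)$ and $y_k=(1-\tau_k)x_k+\tau_kz_k$.
\State Critic: let $q_k(s,a)$ be the mean of $M$ independent draws of \eqref{eq:draw} with $y=y_k$.
\State Local actors: agent $i$ sets $z_k^i=z_k+\eta_k(r_i-q_k)$.
\State Consensus: $z_{k+1}=\max\{\alpha,\frac1N\sum_iz_k^i\}$.
\State Set $x_{k+1}=(1-\tau_k)x_k+\tau_kz_{k+1}$.
\EndFor
\State At each visited state $s$, draw the action from $\pi_{x_K}(\cdot|s)$ by truncated rejection sampling (Lemma~\ref{lem:cost}).
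\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:conv}

The cost of evaluating $x_K$ at one pair is exponential in $K$, and $K$ grows like $\sqrt{\lambda C}$. The main issue is therefore how small the penalty $\lambda$ can be. We use two further assumptions.

\begin{assumption}
\label{as:graph}
The communication graph is undirected and connected.
\end{assumption}
The consensus step can then be carried out exactly along a spanning tree.

\begin{assumption}
\label{as:cover}
The policy $\pi^\circ$ with which we compete satisfies $C(\pi^\circ)\le C$.
\end{assumption}
The agents need not know $\pi^\circ$, and no other policy needs to be covered.

The first lemma converts the penalized objective into the value of a policy. The trivial bound $\|DV^\pi\|\le H$ would require $\lambda$ of order $H^2$, and hence $K\ge H$. We show instead that $\|DV^{\pi_x}\|$ is of order $\sqrt{H/\alpha}$ when $x$ nearly satisfies \eqref{eq:flow}. This is an analogue of the total variance bound of \cite{azar} for flows that are only approximately conserved.

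\begin{lemma}
\label{lem:round}
Every actor $x\ge\alpha$ satisfies $J(\pi_x)\ge F(x)-\alpha$.
\end{lemma}
\begin{proof}
Let $f=V^{\pi_x}$, $\zeta=\|\Pi(x-1)\|$ and $\sigma=\|Df\|$. We write $f$ for $f(s)$ and $f'$ for $f(s')$. By the definition of $\Pi$,
\begin{equation}
\label{eq:res}
|\ip{x-1}{Dv}|\le\zeta\|Dv\|\quad\text{for all }v\in L^2(\rho).
\end{equation}
The constant $v=H$ has $Dv=1$, so $\E[x]\le1+\zeta$. By \eqref{eq:pix}, the Bellman equation for $\pi_x$ reads
\begin{equation}
\label{eq:bell}
\E[x\,(Df-r)\,|\,s]=0 .
\end{equation}
Since $J(\pi_x)=\ip{1}{Df}$, equations \eqref{eq:res} and \eqref{eq:bell} give
\begin{equation}
\label{eq:loss}
\ip{x}{r}-J(\pi_x)=\ip{x-1}{Df}\le\zeta\sigma .
\end{equation}

To bound $\sigma$, we apply \eqref{eq:res} to $f^2$. Expanding the products shows that
\begin{align*}
(Df)^2&\le2f\,Df-D(f^2),\\
D(f^2)&=(f+f')\,Df-(1-\gamma)ff' .
\end{align*}
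As $0\le f\le H$, the second line gives $\|D(f^2)\|\le2H\sigma+H$. Multiply the first line by $x\ge\alpha$ and take expectations. Using \eqref{eq:bell} and $\ip{1}{D(f^2)}=(1-\gamma)\E[f^2]\ge0$, we get
\begin{align*}
\alpha\sigma^2&\le2\,\E[xfr]-\ip{x-1}{D(f^2)}\\
&\le2H(1+\zeta)+\zeta(2H\sigma+H).
\end{align*}
Put $\Lambda=H/\alpha\ge1$, so that $\sigma^2\le2\Lambda+3\Lambda\zeta+2\Lambda\zeta\sigma$. Since $2\Lambda\zeta\sigma\le\sigma^2/2+2\Lambda^2\zeta^2$, it follows that
\begin{equation*}
\sigma^2\le4\Lambda+6\Lambda\zeta+4\Lambda^2\zeta^2\le(2\sqrt\Lambda+2\Lambda\zeta)^2 .
\end{equation*}
Finally, $2\zeta\sqrt\Lambda\le\alpha+\Lambda\zeta^2/\alpha$, and so
\begin{equation*}
\zeta\sigma\le\alpha+(\alpha^{-1}+2)\Lambda\zeta^2\le\alpha+\tfrac\lambda2\zeta^2 .
\end{equation*}
Substituting this into \eqref{eq:loss} proves the lemma.
\end{proof}

In the next lemma, $r$, $F$ and $J$ refer to the rounded rewards. The argument follows \cite{lan}, with an additional induction because the variance depends on the iterates.

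\begin{lemma}
\label{lem:acc}
Given Assumption~\ref{as:cover}, we have $\E[F(x_K)]\ge J(\pi^\circ)-2\alpha$, where the expectation is over the seeds.
\end{lemma}
\begin{proof}
Let $\bar x=\alpha+(1-\alpha)x^{\pi^\circ}\ge\alpha$. By \eqref{eq:flow}, $\Pi(\bar x-1)=0$, so that $F(\bar x)\ge\max\{0,J(\pi^\circ)-\alpha\}$. Since $x^{\pi^\circ}$ has mean one, $\|\bar x-1\|^2\le\|\bar x\|^2\le C$.

Write $r-q_k=\nabla F(y_k)+e_k$. Given the earlier seeds, $e_k$ has mean zero. If $(s,a)\sim\rho\beta$, each of the four pairs read by \eqref{eq:draw} also has law $\rho\beta$. Constants do not affect the variance, and the $M$ draws are independent. Hence
\begin{equation}
\label{eq:var}
\E\|e_k\|^2\le16\lambda^2H^4\,\E\|y_k\|^2/M .
\end{equation}

Let $\delta_k=F(\bar x)-F(x_k)$, $u_k=\|z_k-\bar x\|^2$ and $\Delta=z_{k+1}-z_k$. Since $x_{k+1}-y_k=\tau_k\Delta$, smoothness and concavity of $F$ give
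\begin{equation*}
\begin{split}
\delta_{k+1}\le{}&(1-\tau_k)\delta_k-\tau_k\ip{\nabla F(y_k)}{z_{k+1}-\bar x}\\
&+\tfrac\lambda2\tau_k^2\|\Delta\|^2 .
\end{split}
\end{equation*}
Line 5 is the projection of $z_k+\eta_k(r-q_k)$ onto the convex set $\{x\ge\alpha\}$, which contains $\bar x$. Therefore,
\begin{equation*}
2\eta_k\ip{r-q_k}{z_{k+1}-\bar x}\ge\|\Delta\|^2+u_{k+1}-u_k .
\end{equation*}
Also $\tau_k\ip{e_k}{\Delta}\le\|e_k\|^2/(2\lambda)+\frac\lambda2\tau_k^2\|\Delta\|^2$. Because $\tau_k/(2\eta_k)\ge\lambda\tau_k^2$, the terms in $\|\Delta\|^2$ can be dropped, which leaves
\begin{equation*}
\begin{split}
\delta_{k+1}\le{}&(1-\tau_k)\delta_k+\frac{\tau_k}{2\eta_k}(u_k-u_{k+1})\\
&+\tau_k\ip{e_k}{z_k-\bar x}+\frac{\|e_k\|^2}{2\lambda}.
\end{split}
\end{equation*}
Define $\Phi_k=\E[k(k+1)\delta_k+4\lambda u_k]$. Multiplying by $(k+1)(k+2)$, which is at most $2K^2$, and taking expectations, we obtain from \eqref{eq:var} that
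\begin{equation}
\label{eq:Phi}
\Phi_{k+1}\le\Phi_k+16\lambda H^4K^2\,\E\|y_k\|^2/M .
\end{equation}

We claim that $\Phi_k\le4\lambda C(1+k/K)$ for $k\le K$. This holds for $k=0$. Suppose it holds for all $j\le k<K$. Lemma~\ref{lem:round} gives $F(x_j)\le2$, so $\delta_j\ge-2$ and $\E[u_j]\le2C+K^2$. Hence
\begin{equation*}
\E\|z_j\|^2\le2\E[u_j]+2\|\bar x\|^2\le8CK^2 .
\end{equation*}
The function $y_k$ is a convex combination of $z_0,\dots,z_k$ with deterministic weights, so $\E\|y_k\|^2\le8CK^2$ as well. By the choice of $M$, the increment in \eqref{eq:Phi} is at most $4\lambda C/K$, and the claim follows. We conclude that $\E[\delta_K]\le8\lambda C/K^2\le\alpha$.
\end{proof}

It remains to count the bits.

\begin{lemma}
\label{lem:cost}
Let Assumptions~\ref{as:model} and~\ref{as:graph} hold. At any state $s$, the agents can draw a common action whose law is within $\alpha/H$ of $\pi_{x_K}(\cdot|s)$ in total variation, using $N\log(2N)\,(KH)^{O(K)}$ bits.
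\end{lemma}
\begin{proof}
Once $z_k$ and $q_k$ are known at a pair, the only private term in line 4 is the integer $r_i/\alpha\le1/\alpha$. Thus line 5 costs $O(N\log(N/\alpha))$ bits at that pair. To evaluate $(x_{k+1},z_{k+1})$ at one pair, the agents need one such step and the values of $(x_k,z_k)$ at no more than $4M+1$ pairs. One value of $x_K$ therefore takes at most $(4M+2)^K$ consensus steps.

Suppose that $x_k,z_k\le R_k$ everywhere, with $R_k\ge1$. Then $|q_k|\le2\lambda H^2R_k$, and so $x_{k+1},z_{k+1}\le2KH^2R_k$. Hence $\alpha\le x_K\le R:=(2KH^2)^K$.

Using fresh common randomness, the agents draw $a\sim\beta(\cdot|s)$ and accept it with probability $x_K(s,a)/R$. An accepted action has law $\pi_{x_K}(\cdot|s)$. After $\lceil(R/\alpha)\ln(H/\alpha)\rceil$ rejections, which happens with probability at most $\alpha/H$, they play the last draw. Multiplying these counts and using $1/\alpha\le K$ gives the bound.
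\end{proof}

\begin{theorem}
\label{thm:upper}
Given Assumptions~\ref{as:model}, \ref{as:graph} and~\ref{as:cover}, Algorithm~\ref{alg:main} has expected objective at least $J(\pi^\circ)-\epsilon$. Its cost is at most
\begin{equation*}
N\log(2N)\,\exp\Big(c_1\sqrt{CH/\epsilon^3}\,\log(CH/\epsilon)\Big),
\end{equation*}
where $c_1$ is an absolute constant.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:round} and~\ref{lem:acc}, $\E[J(\pi_{x_K})]\ge J(\pi^\circ)-3\alpha$ for the rounded rewards. Rounding lowers the objective of every policy by an amount in $[0,\alpha]$, so the loss for the true rewards is at most $4\alpha$. For stationary policies $\pi,\pi'$, the difference $J(\pi')-J(\pi)$ is an average over states of $\int Q^\pi(s,a)(\pi'-\pi)(da|s)$, where $Q^\pi\in[0,H]$ is the action value function. Truncating the rejection sampler thus loses at most $\alpha$ more. The cost follows from Lemma~\ref{lem:cost} and \eqref{eq:par}.
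\end{proof}

We end this section with a remark on computation. Algorithm~\ref{alg:main} uses the model only to sample forward and time-reversed transitions, and a draw from $G$ takes at most $2H^2$ such steps on average. Given these two samplers, the expected computation per decision obeys a bound of the same form. In particular, for $N=1$, Theorem~\ref{thm:upper} gives a planner whose running time is independent of $|\mathcal S|$ and $|\mathcal A|$ and, for fixed $C$ and $\epsilon$, subexponential in $H$.

\section{Lower Bound}
\label{sec:lower}

We now construct a two-agent problem on which the exponent $\sqrt{CH}$ is needed. One may picture a vehicle that moves among $q$ sites under random routing signals. The first action is a claim about a bit that the two tasks determine jointly. A false claim is almost never repaired by later actions, and yet the bit is very hard to learn. Coverage stays small because the actions affect only the current site, and only during a short phase.

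Let $\epsilon\le\epsilon_0:=1/224000$ and $p=7000\epsilon\le1/32$. We make no attempt to optimize constants. Let $q=2^\ell$ satisfy $64\le q\le H$, and set
\begin{equation*}
m=\lfloor q/(8\ell)\rfloor\ge1,\qquad T=m\ell .
\end{equation*}
Then $T\le q/8$ and $T+5\le q/2\le H/2$. Below, $u\cdot c$ is the inner product in $\mathbb F_2^\ell$, and $\mathbf 1\in\mathbb F_2^\ell$ is the all-ones vector.

\emph{The signal tree.} Consider sequences $(\xi_1,\dots,\xi_T)$ in $\mathbb F_2^\ell$ made of $m$ consecutive blocks, each of which is an ordered basis. Their prefixes form a tree with root $\emptyset$. At an internal node $v$, the next signal $\xi$ is uniform outside the span of the earlier signals of its block. It is therefore uniform on a set of at least $q/2$ vectors. We write $v\xi$ for the resulting child. Let $\mathcal I$ be the set of pairs $(\omega,u)$ with $\omega$ a leaf and $u\in\mathbb F_2^\ell$.

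\emph{The model.} The action $a\in\{0,1\}$ is taken by agent 1, and $\beta$ is uniform. Define $g:\mathbb Z_4^2\to\{0,1\}$ by $g(X',Y')=1$ if and only if $X'+Y'\in\{2,3\}$. The system cycles through the following phases.
\begin{enumerate}
\item From the rest state $o$, it moves to the entry state $\star$ with probability $p/H$, and otherwise stays at $o$.
\item From $\star$, action $a$ leads to $(\emptyset,a\mathbf 1)$.
\item From $(v,c)$, where $v$ is an internal node and $c\in\mathbb F_2^\ell$ is the site, action $a$ leads to $(v\xi,c+a\xi)$. The signal $\xi$ is drawn after the action.
\item From $(\omega,c)$, where $\omega$ is a leaf, a uniform $u$ is drawn. The next state consists of $j=(\omega,u)$ and the bit $b=u\cdot c$.
\item The next three actions are recorded in the state. They select one of the eight pairs $(X',Y')$ with $g(X',Y')=b$.
\item The payoff state $(j,X',Y')$ repeats with probability $\gamma$, and otherwise leads to $o$.
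\end{enumerate}
We keep only the states reachable from $o$, so the behavioral chain is finite, irreducible and aperiodic. Phases 2--5 last $T+5$ steps in total.

\begin{lemma}
\label{lem:cover}
Every policy satisfies $C(\pi)\le3+q^2p/H$ and $x^\pi\le2q$.
\end{lemma}
\begin{proof}
Let $e$ be the part of the state that records the phase, the step within phase 5, the node and $u$. The process $e_t$ is a Markov chain that the actions do not affect. Under every policy it therefore has its stationary law $\rho(e)$ at all times.

Let $n_e$ be the number of states with a given $e$. Then $n_e=1$ in phase 1, $n_e\le q$ in phases 2--5, and $n_e\le16$ in phase 6. Under $\beta$, these $n_e$ states are equally likely. Indeed, given $e$, the site, the bit $b$ and the recorded actions are linear functions of independent uniform actions, and $(X',Y')$ is in bijection with $b$ and the three recorded actions.

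Each state-action pair with a given $e$ thus has behavioral probability $\rho(e)/(2n_e)$, while $d^\pi$ gives all these pairs total mass $\rho(e)$. Hence $x^\pi\le2n_e\le2q$ and
\begin{equation*}
C(\pi)=\int x^\pi\,\mathrm dd^\pi\le\sum_e2n_e\rho(e).
\end{equation*}
The mean length of a cycle is $H/p+(T+5)+H$. So phases 2--5 have probability at most $(T+5)p/H$, and phase 6 has probability at most $p$. This gives
\begin{equation*}
C(\pi)\le2+32p+2q(T+5)p/H\le3+q^2p/H. \qedhere
\end{equation*}
\end{proof}

\emph{The tasks.} Draw independent uniform bits $\theta$ and $h_v$, one for each internal node $v$. They define hidden sites and leaf bits
\begin{equation}
\label{eq:labels}
c_\emptyset=\theta\mathbf 1,\quad c_{v\xi}=c_v+h_v\xi,\quad Z_{(\omega,u)}=u\cdot c_\omega .
\end{equation}
Independently for each $j\in\mathcal I$, draw $(X_j,Y_j)$ uniformly among the eight pairs with $g(X_j,Y_j)=Z_j$. Agent 1 receives $X=(X_j)$ and agent 2 receives $Y=(Y_j)$. At the payoff state $(j,X',Y')$, the rewards are
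\begin{equation*}
r_1=\mathbb I[X'=X_j],\qquad r_2=\mathbb I[Y'=Y_j],
\end{equation*}
and they vanish elsewhere. Each task is trivial on its own, since either reward can be secured in phase 5.

Let $\mu$ be the law of $(X,Y)$. The hidden sites of two children determine the hidden site of their parent, so $\theta$ is a function of $(X,Y)$ on the support of $\mu$. Let $V^*$ and $Q^*$ be the optimal value functions for the team reward.

\begin{lemma}
\label{lem:gap}
On the support of $\mu$, we have $Q^*(\star,\theta)-Q^*(\star,1-\theta)\ge3H/64$.
\end{lemma}
\begin{proof}
After action $\theta$, playing $h_v$ at each node keeps the site equal to $c_v$. Then $b=Z_j$, the pair $(X_j,Y_j)$ can be selected, and the team reward in phase 6 is one.

After action $1-\theta$, the error $c+c_v$ starts at $\mathbf 1\ne0$. A step adds $(a+h_v)\xi$ to it. A nonzero error can vanish only if $\xi$ equals it, which has probability at most $2/q$ whatever the action. The error at the leaf is thus nonzero with probability at least $1-2T/q\ge3/4$. In that case $b\ne Z_j$ with probability $1/2$, and then the team reward is at most $1/2$. So the expected reward in phase 6 is at most $1-3/16$ under every policy.

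The expected discounted duration of phase 6 is $\gamma^{T+5}/(1-\gamma^2)\ge H/4$. The time of return to $o$ does not depend on the actions. The lemma follows.
\end{proof}

Next we show that no short parity of the leaf bits reveals $\theta$.

\begin{lemma}
\label{lem:parity}
For $S\subseteq\mathcal I$, let $\psi_S=\E[(-1)^{\theta+\sum_{j\in S}Z_j}]$. If $\psi_S\ne0$, then $|S|\ge2^m$.
\end{lemma}
\begin{proof}
For a node $v$, let $U_v$ be the sum of the vectors $u$ over all $(\omega,u)\in S$ such that $v$ is a prefix of $\omega$. By \eqref{eq:labels},
\begin{equation*}
\sum_{j\in S}Z_j=\theta\,(U_\emptyset\cdot\mathbf 1)+\sum_vh_v\sum_\xi U_{v\xi}\cdot\xi .
\end{equation*}
If $\psi_S\ne0$, this linear form must equal $\theta$. Hence $U_\emptyset\ne0$, and
\begin{equation}
\label{eq:check}
\sum_\xi U_{v\xi}\cdot\xi=0\quad\text{at every internal node }v .
\end{equation}

Let $v$ be an internal node whose depth is a multiple of $\ell$, and suppose that $U_v\ne0$. Then $U_w\ne0$ for some descendant $w$ that is $\ell$ levels below $v$. Suppose that there is only one such $w$. Among the descendants of $v$ in these $\ell$ levels, $U$ then equals $U_w$ on the path to $w$ and vanishes off it. By \eqref{eq:check}, $U_w$ is orthogonal to the $\ell$ signals on that path. These form a basis, so $U_w=0$, a contradiction.

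The number of nodes with $U\ne0$ therefore at least doubles across every block. At least $2^m$ leaves have $U_\omega\ne0$, and each contributes an element of $S$.
\end{proof}

We pass from parities to communication by the pattern matrix argument \cite{sherstov,leezhang}, which is short enough to include.

\begin{lemma}
\label{lem:disc}
For all $A_1,A_2\subseteq\mathbb Z_4^{\mathcal I}$,
\begin{equation*}
\big|\E\big[(-1)^\theta\,\mathbb I[X\in A_1,\ Y\in A_2]\big]\big|\le2^{-2^{m-1}} .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the $4\times4$ matrix with entries $(-1)^{g}$, and let $O$ be the all-ones matrix. The rows of $\Gamma$ are $\pm(1,1,-1,-1)$ and $\pm(1,-1,-1,1)$. Thus its row and column sums vanish, and its spectral norm is $4/\sqrt2$. The spectral norm of $O$ is $4$.

Given $Z_j$, the law of $(X_j,Y_j)$ is the matrix $(O+(-1)^{Z_j}\Gamma)/16$. Let $\Gamma_S$ be the tensor product with $\Gamma$ in the positions of $S$ and $O$ elsewhere. The matrix with entries $\mu(X,Y)(-1)^\theta$ is then
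\begin{equation*}
\Psi=16^{-|\mathcal I|}\sum_{S\subseteq\mathcal I}\psi_S\,\Gamma_S .
\end{equation*}
For $S\ne S'$ we have $\Gamma_S^T\Gamma_{S'}=0$ and $\Gamma_S\Gamma_{S'}^T=0$. The spectral norm of the sum is therefore the largest norm of a term. By Lemma~\ref{lem:parity}, the spectral norm of $\Psi$ is at most $4^{-|\mathcal I|}2^{-2^{m-1}}$. The indicator vectors of $A_1$ and $A_2$ each have Euclidean norm at most $2^{|\mathcal I|}$, which completes the proof.
\end{proof}

\begin{lemma}
\label{lem:bits}
The cost $B$ of any $\epsilon$-optimal protocol for this model satisfies $H(B+1)\ge2^{m-1}-1$.
\end{lemma}
\begin{proof}
Let $n=\lfloor H/2\rfloor\ge H/4$, and let $t_0$ be the time of the first visit to $\star$. Let $\mathcal E$ be the event that $s_0=o$ and $t_0\le n$. Both $\mathcal E$ and $t_0$ are independent of the tasks and of the randomness of the protocol. Since $\rho(o)\ge1/2$,
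\begin{equation*}
\mathbb P[\mathcal E]\ge\tfrac12\big(1-(1-p/H)^n\big)\ge p/16 .
\end{equation*}

For fixed tasks, every policy satisfies the telescoping identity
\begin{equation*}
J^*-J(\pi)=\frac1H\,\E\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big),
\end{equation*}
whose terms are nonnegative. We average over $\mu$ and keep only the term $t=t_0$ on $\mathcal E$, where $\gamma^{t_0}\ge1/2$. Lemma~\ref{lem:gap} gives
\begin{equation*}
\epsilon\ge\frac{3}{128}\cdot\frac p{16}\;\mathbb P[a_{t_0}\ne\theta\,|\,\mathcal E].
\end{equation*}
As $p=7000\epsilon$, the last probability is less than $1/10$.

Two parties holding $X$ and $Y$ can now compute $\theta$. They publicly draw $t_0$ from its law given $\mathcal E$, simulate the protocol up to that time, and output $a_{t_0}$. Counting each action as one more bit, they exchange at most $(n+2)(B+1)\le H(B+1)$ bits. Fix all the randomness so that the error under $\mu$ remains at most $1/10$. The transcripts then partition the inputs into at most $2^{H(B+1)}$ sets of the form $A_1\times A_2$, and the output is constant on each \cite{kn}. By Lemma~\ref{lem:disc},
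\begin{equation*}
\tfrac45\le\E[(-1)^{\theta+a_{t_0}}]\le2^{H(B+1)}\,2^{-2^{m-1}} .
\end{equation*}
Taking logarithms proves the lemma.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
There are absolute constants $c_0,c_2,H_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $C\ge4$ and $H\ge H_0$,
\begin{align*}
\log\mathsf B(C,H,\epsilon)&\ge c_0\,\frac{\min\{H,\sqrt{CH/\epsilon}\}}{\log H},\\
\log\mathsf B(C,H,\epsilon)&\le c_2\sqrt{CH/\epsilon^3}\,\log(CH/\epsilon).
\end{align*}
In particular, for fixed $\epsilon$ and $4\le C\le H$,
\begin{equation*}
\mathsf B(C,H,\epsilon)=\exp\big(\widetilde\Theta(\sqrt{CH})\big),
\end{equation*}
where $\widetilde\Theta$ hides a factor of $\log H$ in either direction.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, because Algorithm~\ref{alg:main} does not depend on $\pi^\circ$.

For the lower bound, put $L=\min\{H,\sqrt{CH/\epsilon}\}\ge\sqrt H$, and let $q$ be the largest power of two not exceeding $L/200$. For $H_0$ large enough, $64\le q\le H$. By Lemma~\ref{lem:cover}, every policy has
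\begin{equation*}
C(\pi)\le3+\tfrac{7000}{40000}\,C\le C .
\end{equation*}
Also $m\ge L/(3200\log_2H)-1$. For $m\ge2$, Lemma~\ref{lem:bits} gives $\log_2(\mathsf B+1)\ge m-2-\log_2H$. Since $L\ge\sqrt H$, the stated bound holds once $H_0$ is large enough.
\end{proof}

We close with three remarks.

First, the agents cannot keep their tasks to themselves by sending longer messages. Braverman and Weinstein \cite{bw} prove the following. Suppose that a two-party protocol with transcript $\mathcal T$ computes a Boolean function with error at most $1/10$ under $\mu$, and that the function has discrepancy at most $\delta$ under $\mu$. Then
\begin{equation*}
I(X;\mathcal T|Y)+I(Y;\mathcal T|X)\ge\Omega(\log(1/\delta))-O(1).
\end{equation*}
Lemma~\ref{lem:disc} is such a discrepancy bound, with $\delta=2^{-2^{m-1}}$. We apply it to the simulation in Lemma~\ref{lem:bits}. Conditionally on $\mathcal E$, the messages and actions of any $\epsilon$-optimal protocol reveal $\Omega(2^m)-O(1)$ bits about the tasks within $H$ steps. For fixed $\epsilon$ and $4\le C\le H$, the event $\mathcal E$ has constant probability and this amount is $\exp(\widetilde\Omega(\sqrt{CH}))$.

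Second, uniformly bounded importance weights do not make the cost polynomial. Take $q$ to be the largest power of two not exceeding $H$. By Lemmas~\ref{lem:cover} and~\ref{lem:bits}, all policies then have $x^\pi\le2H$, while the cost is $\exp(\Omega(H/\log H))$.

Third, the exponential cost comes from asking for global optimality. Suppose that the agents compete only with a common finite class $\mathcal C$ of policies of coverage at most $C$. For each $\pi\in\mathcal C$, the weight $x^\pi$ is known to all, and $x^\pi r$ has mean $J(\pi)$ and variance at most $C$ under $\rho\beta$. The standard median-of-means estimator then selects an $\epsilon$-best member of $\mathcal C$ from the team reward at $O(C\epsilon^{-2}\log(|\mathcal C|/\epsilon))$ common pairs. Consensus within a small policy class, as proposed in \cite{zz}, can therefore be inexpensive, and Theorem~\ref{thm:main} gives the price of removing the class.

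\section{CONCLUSIONS}
\label{sec:concl}

We showed that agents with private tasks can act near-optimally by exchanging $\exp(\widetilde O(\sqrt{CH}))$ bits per decision, whatever the size of the state and action spaces, and that for $4\le C\le H$ this exponent is optimal up to logarithmic factors. The same lower bound applies to the information that two agents disclose about their tasks.

The upper bound assumes a known model and does not hide the rewards at the sampled pairs. Two quantitative questions also remain open. The exponent is determined only for fixed accuracy, since our bounds scale as $\epsilon^{-1/2}$ and $\epsilon^{-3/2}$. Moreover, when all importance weights are uniformly bounded by a constant, we do not know whether a cost polynomial in $H$ is possible.

\end{document}
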